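\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Compound Poisson Approximations for Maxima of Random Vectors with Rare or Binary Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Le Cam inequality for the maximum of a sum of $n$ i.i.d.\ vectors in $\RR^d$. If each coordinate is nonzero with probability at most $p$, the compound Poisson approximation has error $O(pL+L^2/n)$, where $L=\log(dn)$. No condition is placed on the moments or on the dependence between coordinates. For binary vectors with success probabilities at most $1/4$, a shifted compound Poisson law approximates the joint distribution function of the sum within $O(L^{4/3}n^{-1/3})$. When $d\geq n^{2/3}$, no infinitely divisible approximation does better than order $n^{-1/3}$ uniformly over this class. In particular, Arak's rate $n^{-2/3}$ in Kolmogorov's uniform limit theorem fails in polynomial dimension.
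\end{abstract}

\noindent{\bf keywords} Compound Poisson Approximation, Infinite Divisibility, Maxima.

\section{Introduction and Main Results}

We study infinitely divisible approximations for maxima of sums of high dimensional vectors whose coordinates may be rare. Such vectors are the obstacle to Gaussian approximation under few moments. Sun \cite{Sun}, following \cite{CCK}, coupled the maximum with a Gaussian maximum under a $(2+\iota)$-th moment for the largest coordinate. The optimal Kolmogorov rate under that condition is now known to be $n^{-\iota/(4+2\iota)}$, up to logarithms \cite{CCKK}. If only the individual coordinates have bounded $(2+\iota)$-th moments, Gaussian approximation can fail in polynomial dimension \cite{KP}. Large entries are then rare in each coordinate, but every observation may contain some.

Classical Poisson approximation does not cover such entries either. The inequality of Le Cam \cite{LeCam} and its refinements for polyhedra \cite{GZ} require the \emph{whole vector} to vanish with high probability. For arbitrary i.i.d.\ summands, Kolmogorov \cite{Kol} showed that some infinitely divisible law is always close to the law of the sum. The optimal error on the line is of order $n^{-2/3}$ \cite{Arak}, and Presman \cite{Presman} obtained $c(d)n^{-1/3}$ in $\RR^d$. We show that coordinatewise rarity suffices for Le Cam's linear rate, at a logarithmic price. We also find the optimal exponent in Kolmogorov's problem in polynomial dimension for counts of arbitrary events of probability at most $1/4$.

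Let $X,Y,X_1,X_2,\ldots$ be i.i.d.\ in $\RR^d$ with law $F$, and let $S_k=\sum_{i\leq k}X_i$. Put $B_j=\{x:x_j\neq0\}$ and $p_j=F(B_j)$. Let $n\geq3$ and $L=\log(dn)$, and let $N$ be an independent Poisson variable with mean $n$. For random vectors $S$ and $D$, define
\[
\rho(S,D)=\sup_{b\in\RR^d}\Big|\PP\Big\{\max_j(S^{(j)}-b_j)\leq0\Big\}-\PP\Big\{\max_j(D^{(j)}-b_j)\leq0\Big\}\Big|,
\]
where superscripts denote coordinates. This distance bounds the Kolmogorov distance between the two maxima after any common coordinatewise standardization. The constants $c$, $C$ and those implicit in $\lesssim$ and $O(\cdot)$ are universal.

\begin{theorem}\label{thm:1}
If $p_j\leq p$ for all $j$, then $\rho(S_n,S_N)\lesssim pL+L^2/n$.
\end{theorem}

The classical total variation bound under this hypothesis is $dp$. Applying Theorem \ref{thm:1} to $(X,-X)$ extends it to all rectangles. Remark \ref{rem:1} shows that the factor $\log d$ is needed. As an example, let the coordinates of $X$ be $W_j1(|W_j|>T)$, where $\EE|W_j|^{2+\iota}\leq1$ for each $j$. These are the entries discarded by truncation at $T$, and the theorem applies to them with $p=T^{-(2+\iota)}$.

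\begin{theorem}\label{thm:2}
Suppose that $X\in\{0,1\}^d$ and $p_j\leq1/4$ for all $j$. Let $\tau=(L/n)^{1/3}$ and $a_j=\min\{p_j,2(p_j-\tau)_+\}$. The infinitely divisible vector $D=na+\sum_{i\leq N}(X_i-a)$ satisfies
\[
\rho(S_n,D)\lesssim L^{4/3}n^{-1/3}.
\]
\end{theorem}

\begin{theorem}\label{thm:3}
Let $n$ be large, and let $m$ be an integer with $\log n\leq m\leq n^{2/3}$. Let $X^{(j)}=1(U\leq j/n)$ for $1\leq j\leq m$, with $U$ uniform on $[0,1]$. Every infinitely divisible vector $D$ in $\RR^m$ satisfies $\rho(S_n,D)\geq cm/n$.
\end{theorem}

Take $m=\lfloor\min(np,n^{2/3})\rfloor$ in Theorem \ref{thm:3} and append zero coordinates. For large $n$, $n^{2/3}\leq d\leq n^K$ and $2n^{-1}\log n\leq p\leq1/4$, the three theorems give
\[
c\min(p,n^{-1/3})\leq\sup_F\inf_D\rho(S_n,D)\leq C_K\min(p,n^{-1/3})\log^{4/3}n .
\]
Here $F$ ranges over laws on $\{0,1\}^d$ with $\max_jp_j\leq p$, $D$ ranges over all infinitely divisible laws, and $C_K$ depends only on $K$. The lower bound $cn^{-1/3}$ holds a fortiori when $F$ is unrestricted. We do not prove a matching upper bound for unrestricted $F$.

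The upper bounds come from second differences in the sample size. First-order boundary estimates for polytopes are due to Nazarov \cite{Naz} in Gaussian space, and to Kane \cite{Kane} and O'Donnell, Servedio and Tan \cite{OST} on the discrete cube. Our main tools, Lemmas \ref{lem:count} and \ref{lem:rec}, are discrete estimates for faces of higher codimension.

Two elementary facts will be used repeatedly. Let $\widehat F_k$ be the empirical law of $X_1,\ldots,X_k$. For a bounded function $G$ and a Borel set $B$, exchangeability gives
\begin{align}
\{1-F(B)\}\,\EE\{G(S_{k+1})-G(S_k)\}
&=\EE\big[1(Y\notin B)\{G(S_k+Y)-G(S_k)\}\big]\nonumber\\
&\quad+\EE\big[\{\widehat F_{k+1}(B)-F(B)\}G(S_{k+1})\big].\label{eq:id}
\end{align}
If $P\geq L/n$, $F(B)\leq3P$ and $k\geq n/4$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\{|\widehat F_k(B)-F(B)|>C\epsilon_P\}\leq(dn)^{-20},\qquad\text{where }\epsilon_P=(PL/n)^{1/2}.
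\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $q=p+L/n$. We may assume $p\leq1/2$. Fix $A=\{s:s\leq b\}$ and put $g(k)=\PP(S_k\in A)$. Call $j$ \emph{tight} at $s$ if $s_j=b_j$.

Consider the parallelograms $\{S_k+uX+vY:0\leq u,v\leq1\}$. By Fubini's theorem, for Lebesgue almost every $b$ the following holds almost surely: no index is tight at a corner, no two are tight at one point of a side, and no three are tight at one point. By right continuity in $b$, it suffices to treat such $b$.

Define $c_j(s,x)=-\sgn(x_j)$ if, for some $u\in(0,1)$, the point $s+ux$ lies in $A$ and has $j$ as its only tight index. Define $e_{jl}(s,x,y)=1$ if $x_j\neq0$, $y_j=0$, $y_l\neq0$ and, for some $u,v\in(0,1)$, the point $s+ux+vy$ lies in $A$ and has exactly $j$ and $l$ tight. Both functions are zero otherwise. Put
\[
\alpha_1(k)=\EE\sum_j|c_j(S_k,X)|,\qquad\alpha_2(k)=\EE\sum_{j,l}e_{jl}(S_k,X,Y).
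\]

Let $(s,x,y)=(S_k,X,Y)$. A segment meets $A$ in an interval, so
\[
1_A(s+x)-1_A(s)=\sum_jc_j(s,x).
\]
If $y_j=0$, the segments $[s,s+x]$ and $[s+y,s+y+x]$ cross the $j$-th hyperplane at the same value of $u$, if at all. If exactly one of the two crossing points lies in $A$, the segment joining them leaves $A$ through a face $l$ with $y_l\neq0$. Hence
\[
1(y_j=0)\,|c_j(s+y,x)-c_j(s,x)|\leq\sum_le_{jl}(s,x,y).
\]
Apply \eqref{eq:id} and \eqref{eq:bern} with $G=c_j(\cdot,X)$ and $B=B_j$, and sum over $j$. Writing $\delta^2g(k)=g(k+1)-2g(k)+g(k-1)$, we get
\begin{equation}\label{eq:second}
|\delta^2g(k)|\lesssim\alpha_2(k-1)+\epsilon_q\alpha_1(k)+n^{-2},\qquad k\geq n/2.
\end{equation}

The discrete Taylor formula at $n$ gives
\[
\EE g(N)-g(n)=\sum_{k>n}\EE(N-k)_+\,\delta^2g(k)+\sum_{k=1}^n\EE(k-N)_+\,\delta^2g(k).
\]
Let $\pi_k=\PP(N=k)$. Since $\EE\{(N-n)1(N>k)\}=\EE\{(n-N)1(N\leq k)\}=n\pi_k$, the coefficient of $\delta^2g(k)$ is at most $n\pi_k$. Also $\pi_k\leq2\pi_{k-1}$ for $k\geq n/2$, and $\PP(N<n/2)\lesssim n^{-2}$. By \eqref{eq:second} and Lemma \ref{lem:count},
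\[
|\EE g(N)-g(n)|\lesssim n\EE\alpha_2(N)+n\epsilon_q\EE\alpha_1(N)+n^{-1}\lesssim n\epsilon_q^2=qL.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:1}
If the coordinates are independent Bernoulli$(p)$ variables and $C\leq\log d\leq\min(np,1/p)$, then $\rho(S_n,S_N)\gtrsim p\log d$. To see this, let $b=\lfloor np+c(np\log d)^{1/2}\rfloor$ and $q_k=\PP\{\mathrm{Bin}(k,p)>b\}$. For small $c$, the usual binomial tail bounds give $2/d\leq q_n\leq1/2$. Take two disjoint groups of $d'=\lfloor1/q_n\rfloor$ coordinates, and consider the two events that the group maximum is at most $b$. They are independent under $S_n$. Under $S_N$ their covariance is $\mathrm{Var}\,G(N)$, where $G(k)=(1-q_k)^{d'}$. Thus $3\rho\geq\mathrm{Var}\,G(N)$. Comparing binomial masses gives
\[
\frac{q_{k+1}}{q_k}\geq\frac{(k+1)(1-p)}{k-b}\geq1+c'\Big(\frac{p\log d}n\Big)^{1/2},\qquad n\leq k\leq n+\sqrt n .
\]
So the decreasing function $G$ falls by at least $c''(p\log d)^{1/2}$ on this range, which proves the claim.
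\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The claimed bound is $\tau L$, so we may assume that $\tau L$ is small. Call $j$ \emph{soft} if $p_j\geq\tau/2$, and \emph{hard} otherwise. Fix $b$. The hard coordinates of $S_n$ and $D$ are integers, so we may take $b_j\in\ZZ$ for hard $j$. We smooth the soft coordinates by the logistic function, as in \cite{CCKK}, and interpolate the hard ones linearly:
\[
f(s)=\Big(1+\sum_{j\ \rm soft}e^{s_j-b_j}\Big)^{-1}\prod_{j\ \rm hard}\min\{1,(b_j+1-s_j)_+\}.
\]
Let $\mathbf e_1$ and $\mathbf e_2$ be the indicator vectors of $\{j:p_j\geq\tau/2\}$ and $\{j:p_j\geq4\tau\}$. Let $\xi=U_1\mathbf e_1+U_2\mathbf e_2$, where $U_1,U_2$ are uniform on $[0,1]$ and independent of everything else. Put
\[
z_k=-(k-n)a,\qquad g(k)=\EE f(S_k+\xi+z_k).
\]
If the hard coordinates of $s$ are integers and $h=2L+2$, then
\[
f(s+\xi+h\mathbf e_1)-n^{-1}\leq1(s\leq b)\leq f(s+\xi-h\mathbf e_1)+n^{-1}.
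\]
Lemma \ref{lem:exp}(a) therefore gives $|\PP(S_k+z_k\leq b)-g(k)|\lesssim\tau L$ for $n/2\leq k\leq2n$. The variable $N$ leaves this range with exponentially small probability, so Lemma \ref{lem:exp}(b) gives
\[
|\EE g(N)-g(n)|\lesssim n^{1/2}\tau^{5/2}+n\tau^4+n^{-1}\lesssim\tau L.
\]
Since $D=S_N+z_N$ and $z_n=0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
On the line, an integer shift can correct the excess variance of a Poisson law over a binomial one. We show that the intermediate coordinates forbid any shift. Let $p=m/n$, and suppose that $\rho(S_n,D)\leq\varepsilon=\gamma p$ for a small constant $\gamma$. Note that $\varepsilon\sqrt m\leq\gamma$, and that $\varepsilon\geq n^{-2}$ for large $n$.

Let $\eta_0$ be as in Lemma \ref{lem:drift}, and set $S_n^{(0)}=D^{(0)}=0$. For each $j$, there is a set of $C\sqrt m$ integer points that contains $(S_n^{(j-1)},S_n^{(j)})$ with probability at least $1-\eta_0/4$. The pair $(D^{(j-1)},D^{(j)})$ gives each of these points the same mass up to $4\varepsilon$. For small $\gamma$, the two pairs are thus within $\eta_0/2$ in total variation. Hence $\PP(D^{(j)}\notin\ZZ)\leq\eta_0$, and $D^{(j)}-D^{(j-1)}$ is within $\eta_0$ of Poisson$(1)$.

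By Lemma \ref{lem:drift}(a), $D$ is a constant vector $\beta$ plus a compound Poisson vector. By part (b), $\beta_j=\beta_{j-1}$ for every $j$, where $\beta_0=0$. So $D^{(m)}$ has characteristic function $e^\psi$, with
\[
\psi(\omega)=\int(e^{i\omega x}-1)\,\nu(dx)
\]
for a finite measure $\nu$. Since $\PP(S_n^{(m)}>8m)\leq n^{-2}$, comparing atoms gives $\PP(D^{(m)}\notin\ZZ)\lesssim\varepsilon m$. Part (a) then gives $\nu\{(0,1)\}\lesssim\varepsilon m$.

Fix a smooth even probability density $\kappa$ supported on $[-1,1]$, with Fourier transform $K$. Put $s=\sqrt m$ and
\[
\Lambda\psi=-\mathrm{Re}\int e^{-it/(2s)}\psi(t/s)\kappa(t)\,dt.
\]
The even function $K$ decreases on $[0,1]$, and $\sup_{|x|\geq1}K(x)<1$. For large $m$ it follows that $K(x)\leq K\{1/(2s)\}$ whenever $|x|\geq1/(2s)$. Therefore
\begin{equation}\label{eq:pos}
\Lambda\psi=\int\Big\{K\Big(\frac1{2s}\Big)-K\Big(\frac{x-1/2}s\Big)\Big\}\nu(dx)\geq-\frac{\nu\{(0,1)\}}{8m}\geq-C\varepsilon.
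\end{equation}
The exponent of $S_n^{(m)}$ is $\psi_0(\omega)=n\log\{1+p(e^{i\omega}-1)\}$. Expanding the logarithm gives
\[
-\mathrm{Re}\{e^{-i\omega/2}\psi_0(\omega)\}=-2np^2\sin^2(\omega/2)\cos(\omega/2)+O(np^3|\omega|^3),
\]
and so $\Lambda\psi_0\leq-cp$.

It remains to compare the two exponents on $|\omega|\leq1/s$, where $|e^{\psi_0}|\geq c$. Integration by parts over $|x-m|\leq Cs\log n$ gives $|e^\psi-e^{\psi_0}|\lesssim\varepsilon\log n$ there. By continuity from $\omega=0$,
\[
\psi-\psi_0=e^{-\psi_0}(e^\psi-e^{\psi_0})+O(\varepsilon^2\log^2n).
\]
Applying $\Lambda$ to the first term gives $\mathrm{Re}\big[\EE h\{(S_n^{(m)}-m)/s\}-\EE h\{(D^{(m)}-m)/s\}\big]$, where
\[
h(y)=\int e^{ity}r(t)\,dt,\qquad r(t)=\kappa(t)\exp\{itm/s-\psi_0(t/s)-it/(2s)\}.
\]
The function $r$ and its first two derivatives are uniformly bounded, so $|h'(y)|\lesssim(1+y^2)^{-1}$. The difference of expectations is thus $O(\varepsilon)$, and $|\Lambda\psi-\Lambda\psi_0|\lesssim\varepsilon$. With \eqref{eq:pos} this gives $cp\leq C\gamma p$, which is false for small $\gamma$.
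\end{proof}

\section{Statement and Proof of Lemma \ref{lem:count}}

\begin{lemma}\label{lem:count}
In the notation of the proof of Theorem \ref{thm:1}, $\EE\alpha_1(N)\lesssim\epsilon_q$ and $\EE\alpha_2(N)\lesssim\epsilon_q^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We identify each crossing with the optimum of a random linear program, which has at most one optimum. The idea is related to the disjoint normal rays of \cite{Naz} and to Razborov's encoding proof of the switching lemma \cite{Raz}.

Let $r=1/(2\epsilon_q)$ and $\lambda=r/n=\frac12(nqL)^{-1/2}\leq1/2$. Take a Poisson process of \emph{fixed} points with intensity $(n-r)F$. Independently, take a Poisson process of \emph{free} points $(x^i,\varsigma_i,\theta_i)\in\RR^d\times\{-1,1\}\times(0,1)$, with intensity $rF(dx)\,d\theta$ for each sign. Let $T$ be the sum of the fixed points and the free points of sign $-1$. A vector $w$ of weights $w_i\in[0,1]$ is \emph{feasible} if
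\[
T+\sum_iw_i\varsigma_ix^i\in A.
\]
Thus points of sign $+1$ may be added, and points of sign $-1$ may be removed. Order the weight vectors lexicographically, reading their entries by decreasing $\theta_i$.

Consider two free points $(x,\varsigma,\theta)$ and $(y,\varsigma',\theta')$ and two indices $j,l$ such that
\[
\theta'<\theta,\qquad\varsigma x_j<0,\qquad y_j=0,\qquad\varsigma'y_l<0.
\]
Give these points weights $u$ and $v$. Give any other free point weight $1$ if
\begin{equation}\label{eq:rule}
\big(\theta_i<\theta,\ \varsigma_ix^i_j<0\big)\quad\text{or}\quad\big(\theta_i<\theta',\ x^i_j=0,\ \varsigma_ix^i_l<0\big),
\end{equation}
and weight $0$ otherwise. Call the two points and two indices a \emph{certificate} if, for some $u,v\in(0,1)$, the resulting $w$ is feasible with exactly $j$ and $l$ tight.

We claim that such a $w$ is the smallest feasible vector. Let $w'$ be feasible and lexicographically at most $w$. Then $w'$ vanishes at marks above $\theta$ and is at most $u$ at the mark $\theta$. By \eqref{eq:rule}, $w_i'\varsigma_ix_j^i\geq w_i\varsigma_ix_j^i$ for every $i$. Since $j$ is tight for $w$, these are all equalities. So $w'_i=w_i$ whenever $x^i_j\neq0$. The remaining entries of $w$ with marks above $\theta'$ are zero. Hence $w'$ agrees with $w$ above $\theta'$ and is at most $v$ at $\theta'$. The same argument in coordinate $l$ gives $w'_i=w_i$ whenever $x^i_l\neq0$. All other entries of $w$ are zero, so $w'=w$.

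The smallest feasible vector determines its two fractional entries and its two tight indices, and the latter are distinguished by $y_j=0\neq y_l$. So there is at most one certificate.

We compute the expected number of certificates by the multivariate Mecke formula \cite{LP}. For given $j,l,x,y$, the signs $\varsigma,\varsigma'$ are determined. After rule \eqref{eq:rule} is applied, the other points that are present form a Poisson process with intensity $n(1+\lambda h)F$, where
\[
h(z)=-\theta\sgn(z_j)-\theta'1(z_j=0)\sgn(z_l).
\]
Its density with respect to the law of $\{X_1,\ldots,X_N\}$ is
\[
Z_{jl\theta\theta'}=\exp\Big(-n\lambda\int h\,dF\Big)\prod_{i\leq N}\{1+\lambda h(X_i)\}.
\]
The two distinguished points are present with fractional multiplicities, namely $u$ or $1-u$, and $v$ or $1-v$. Therefore
\begin{equation}\label{eq:mecke}
r^2\iint_{0<\theta'<\theta<1}\sum_{j,l}\EE\{Z_{jl\theta\theta'}\,e_{jl}(S_N,X,Y)\}\,d\theta'd\theta\leq1.
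\end{equation}

Let $\mathcal G$ be the event that $|\sum_{i\leq N}1(X_i\in B)-nF(B)|\leq C(nqL)^{1/2}$ for every set $B$ of the form $\{\pm z_j>0\}$ or $\{z_j=0,\pm z_l>0\}$. There are at most $2d^2$ such sets, each with $F(B)\leq q$, and $L\leq nq$. Bernstein's inequality gives $\PP(\mathcal G^c)\leq(dn)^{-3}$. Since $\log(1+t)\geq t-t^2$ for $|t|\leq1/2$, on $\mathcal G$ we have
\[
\log Z_{jl\theta\theta'}\geq-C\lambda(nqL)^{1/2}-C\lambda^2nq\geq-C'.
\]
Now \eqref{eq:mecke} yields $\EE\alpha_2(N)\lesssim r^{-2}+d^2(dn)^{-3}\lesssim\epsilon_q^2$.

For $\alpha_1$, use one distinguished point, one tight index, and only the first alternative in \eqref{eq:rule}. The same reasoning gives
\[
r\int_0^1\sum_j\EE\{Z_{j\theta}|c_j(S_N,X)|\}\,d\theta\leq1,
\]
where $Z_{j\theta}$ is the density above with $\theta'=0$. Hence $\EE\alpha_1(N)\lesssim\epsilon_q$.
\end{proof}

\section{Statement and Proof of Lemma \ref{lem:exp}}

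\begin{lemma}\label{lem:exp}
In the notation of the proof of Theorem \ref{thm:2}, the following hold for $n/2\leq k\leq2n$.
\begin{itemize}
\item[(a)] For every $z\in\RR^d$, the function $h\mapsto\EE f(S_k+z+h\mathbf e_1)$ has derivative $O(\tau)$.
\item[(b)] For some $H=O(1)$ not depending on $k$,
\[
g(k)=g(n)-(k-n)H+O\big(|k-n|\tau^{5/2}+(k-n)^2\tau^4\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
We have $\epsilon_\tau=\tau^2$ and $\epsilon_1=\tau^{3/2}$. Also $\sum_P\epsilon_P/P\lesssim\tau$ when $P$ runs over $\tau,2\tau,4\tau,\ldots$. The exceptional events in \eqref{eq:bern} produce errors $O\{(dn)^{-20}\}$. These remain negligible after all the summations below, and we omit them.

For a set $J$ of at most three indices, let $B_J=\bigcup_{j\in J}B_j$, so that $F(B_J)\leq3/4$. We write $Jl$ for $J\cup\{l\}$, and sums over such $l$ exclude $l\in J$. Let $\sigma_J=(-1)^{|J|}\partial_Jf$, using right derivatives in the hard coordinates.

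Explicitly, let $w_0$ be the logistic factor of $f$, and let $w_j=w_0e^{s_j-b_j}$. If $J'$ is the soft part of $J$, then $\sigma_J$ is obtained from $f$ by replacing $w_0$ with $|J'|!\,w_0\prod_{j\in J'}w_j$, and the factor of each hard $j\in J$ with $1(b_j\leq s_j<b_j+1)$. This formula gives two properties.
\begin{itemize}
\item[(M)] The function $\sigma_J$ is bounded and nonnegative, and is nonincreasing in $s_l$ for $l\notin J$. If $y\in\{0,1\}^d$ vanishes on $J$, then
$\sigma_J(s)-\sigma_J(s+y)=\sum_ly_l\int_0^1\sigma_{Jl}(s+vy)\,dv$.
\item[(S)] If $z$ is supported on the soft coordinates, then $\sigma_J(s+z)\leq e^{C\|z\|_\infty}\sigma_J(s)$.
\end{itemize}
Let $V$ be an independent uniform variable on $[0,1]$, and let $\Psi(k)=\EE\sigma_J(S_k+z)$. If $P\geq\tau$ and $P\geq p_j$ for all $j\in J$, then \eqref{eq:id}, \eqref{eq:bern} and (M) give, for $k\geq n/4$,
\begin{align}
\{1-F(B_J)\}\{\Psi(k+1)-\Psi(k)\}
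&=-\sum_l\EE\{1(Y\in B_l\setminus B_J)\sigma_{Jl}(S_k+z+VY)\}\nonumber\\
&\quad+O\{\epsilon_P\Psi(k+1)\}.\label{eq:step}
\end{align}
There is no error term when $J=\emptyset$. The sum is nonnegative, so
\begin{equation}\label{eq:one}
\Psi(k+1)\leq(1+C\epsilon_P)\Psi(k).
\end{equation}

A \emph{family of order $i$} is a positive measure $\mu$ of total mass at most $d^i$ on pairs $(J,z)$ with $|J|=i$ and $z\in\RR^d$. Its \emph{size} is the supremum of $\int\EE\sigma_J(S_k+z)\,d\mu$ over $k\geq n/4+in/12$. The next lemma shows that each additional index gains a factor $\epsilon_P$.

\begin{lemma}\label{lem:rec}
Let $\tau\leq P\leq1$. Let $\mu$ have order $i\leq2$ and size at most $\alpha$, where $\alpha\geq n^{-2}$. Suppose that its indices all satisfy $p_j\leq P$. Each of the following operations gives a family of size $O(\alpha\epsilon_P)$.
\begin{itemize}
\item[(i)] Replace $(J,z)$ by the pairs $(Jl,z+vy)$ with weight $F(dy)\,dv$, for $p_l\leq P$, $y\in B_l\setminus B_J$ and $v\in[0,1]$.
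\item[(ii)] Replace $(J,z)$ by the pairs $(Jl,z)$ with weight $F(B_l\setminus B_J)$, for soft $l$ with $p_l\leq P$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
Let $M(k)$ be the integral that defines the size of family (i), and let $w=\lceil1/\epsilon_P\rceil\leq n/12$. Integrate \eqref{eq:step} against $\mu$ and sum over $k-w\leq k'<k$. The left side telescopes, so
\[
\sum_{k-w\leq k'<k}M(k')\lesssim\alpha+w\epsilon_P\alpha\lesssim\alpha.
\]
By \eqref{eq:one}, $M(k)\lesssim M(k')$ for each such $k'$. Hence $M(k)\lesssim\alpha/w$, which proves (i).

For (ii), take $y\notin B_J$. Let $y'$ be its restriction to $\{l:p_l\leq P\}$, and let $y''$ be the soft part of $y'$. The vector $y-y'$ is supported on soft coordinates. By (M) and (S),
\[
\sum_ly''_l\sigma_{Jl}(s)\lesssim\sigma_J(s)-\sigma_J(s+y'')\leq\sigma_J(s)-\sigma_J(s+y')\lesssim\sum_ly'_l\int_0^1\sigma_{Jl}(s+vy)\,dv.
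\]
Integration reduces (ii) to (i).
\end{proof}

\emph{Step 1: sums over faces.} We treat two cases together. In the first, $\mu$ is a single pair $(\emptyset,z)$, and $\alpha=1$, $\theta=\tau/2$, $\mathbf e=\mathbf e_1$. In the second, $\mu$ has order one, its indices satisfy $p_j\leq2\tau$, its size is at most $\alpha=C\tau^2$, and $\theta=4\tau$, $\mathbf e=\mathbf e_2$.

Let $\cM=\{m:p_m\geq\theta\}$, which is the support of $\mathbf e$, and let $\cH=\{l:p_l>2\theta\}$. In both cases $F(B_J)\leq\theta/2$. Hence
\begin{equation}\label{eq:room}
F(B_m\setminus B_J)\geq p_m/2\quad(m\in\cM),\qquad F(B_l\setminus B_{Jm})\geq p_l/4\quad(l\in\cH,\ m\notin\cM).
\end{equation}
Fix $k\geq n/2$. For each pair $(J,z)$, write $Q=S_k+\xi+z$ and
\[
\phi_l=\EE\sigma_{Jl}(Q),\quad\phi_{lm}=\EE\sigma_{Jlm}(Q),\quad T_l=\EE\{1(Y\in B_l\setminus B_J)\sigma_{Jl}(Q+VY)\}.
\]
For $l\in\cH$, define
\begin{gather*}
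W_l^-=\sum_{m\in\cM}F(B_l\setminus B_{Jm})\phi_{lm},\qquad W_l^+=\sum_{m\in\cM}F(B_m\setminus B_{Jl})\phi_{lm},\\
R_l=\sum_{m\notin\cM}\EE\{1(Y\in B_m\setminus B_J)\sigma_{Jlm}(Q+VY)\}.
\end{gather*}
By (S), a bounded soft shift such as $\xi$ changes these quantities by bounded factors only. We claim that
\begin{equation}\label{eq:sums}
\begin{gathered}
\int\sum_{l\in\cM}\phi_l\,d\mu\lesssim\alpha\tau,\qquad\int\sum_{l\in\cM}p_l\phi_l\,d\mu\lesssim\alpha\tau^{3/2},\\
\int\sum_{l\in\cH}W_l^\pm\,d\mu\lesssim\alpha\tau^{5/2},\qquad\int\sum_{l\in\cH}R_l\,d\mu\lesssim\alpha\tau^3.
\end{gathered}
\end{equation}
For the first bound, apply operation (ii) on each dyadic range $P/2\leq p_l\leq P$, use \eqref{eq:room}, and sum $\alpha\epsilon_P/P$. The second is operation (ii) with $P=1$. For $W^+$, add $l$ by dyadic ranges and then add $m$ with $P=1$, both times by (ii). For $W^-$, exchange the roles of $l$ and $m$. For $R$, add $m$ by (i) with $P=4\tau$, and then add $l$ by (ii) on dyadic ranges. The first bound in the first case proves part (a).

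\emph{Step 2: for $l\in\cH$, a jump acts like a drift.} Let $l\in\cH$ and $C_l=B_l\setminus B_J$. A vector $y\in C_l$ agrees with $\mathbf e$ on $Jl$. Pass from $v\mathbf e$ to $vy$ by first lowering the coordinates in $\cM$ where $y$ vanishes, and then raising those outside $\cM$ where it does not. By (M) and (S), for $0\leq v\leq1$,
\begin{equation}\label{eq:A}
\big|\EE\{1(Y\in C_l)\sigma_{Jl}(Q+vY)\}-F(C_l)\EE\sigma_{Jl}(Q+v\mathbf e)\big|\lesssim W_l^-+R_l.
\end{equation}
Next apply \eqref{eq:step} to the set $Jl$. In the terms with $m\in\cM$, the shift $VY$ can be dropped by (M) and (S). This gives
\begin{equation}\label{eq:B}
|\EE\sigma_{Jl}(Q+Y)-\EE\sigma_{Jl}(Q)|\lesssim W_l^++R_l+\epsilon_{p_l}\phi_l.
\end{equation}
Both inequalities remain true if $\xi$ is replaced on the left by any bounded soft shift independent of the sample and of $Y$.

Now $\xi$ contains a term $U\mathbf e$ with $U$ uniform. With $Q'=Q+(h-U)\mathbf e$, we thus have
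\[
\frac d{dh}\EE\sigma_{Jl}(Q+h\mathbf e)=\EE\sigma_{Jl}(Q'+\mathbf e)-\EE\sigma_{Jl}(Q').
\]
Multiply by $F(C_l)\geq p_l/2$. By \eqref{eq:A}, the first term may be replaced by $\EE\{1(Y\in C_l)\sigma_{Jl}(Q'+Y)\}$. By exchangeability, \eqref{eq:bern} and \eqref{eq:one}, this equals $F(C_l)\EE\sigma_{Jl}(Q'+Y)+O(\epsilon_{p_l}\phi_l)$. Using \eqref{eq:B}, we obtain for $|h|\leq1$ that
\begin{equation}\label{eq:C}
p_l\Big|\frac d{dh}\EE\sigma_{Jl}(Q+h\mathbf e)\Big|\lesssim W_l^-+p_lW_l^++R_l+\epsilon_{p_l}\phi_l.
\end{equation}

Define
\[
\bar\phi_l=\int_0^1\EE\sigma_{Jl}(Q+Y-ta)\,dt.
\]
For every soft $l$, we have $\bar\phi_l\lesssim\phi_l$ by \eqref{eq:one} and (S). For $l\in\cH$, we compare the two more closely. Since $|a_m-a_l|\leq2|p_m-p_l|$, we can write $a=a_l\mathbf e+r+r'$. Here $r'$ is soft with $\|r'\|_\infty\leq4\tau$, while $r$ is supported on $\cM\setminus\{l\}$ and satisfies
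\[
|r_m|\leq2F(B_l\setminus B_{Jm})+2F(B_m\setminus B_{Jl}).
\]
In $\bar\phi_l$, first remove $Y$ by \eqref{eq:B}. Then remove $tr'$ at cost $O(\tau\phi_l)$, remove $tr$ at cost $O(W_l^-+W_l^+)$, and remove $ta_l\mathbf e$ by \eqref{eq:C}. Also $T_l-F(C_l)\phi_l$ is controlled by \eqref{eq:A} and \eqref{eq:C}. Since $\epsilon_{p_l}\leq\tau^{3/2}$, the bounds \eqref{eq:sums} give
\begin{equation}\label{eq:cancel}
\int\sum_{l\in\cH}\big\{|T_l-F(B_l\setminus B_J)\phi_l|+p_l|\bar\phi_l-\phi_l|\big\}\,d\mu\lesssim\alpha\tau^{5/2}.
\end{equation}

\emph{Step 3: the first difference.} Take the first case with $z=z_k$. Adding one observation and then subtracting $a$, we get from \eqref{eq:cancel} that
\begin{equation}\label{eq:first}
g(k+1)-g(k)=\sum_l(a_l\bar\phi_l-T_l)=-H(k)+O(\tau^{5/2}),
\end{equation}
where
\[
H(k)=\sum_{p_j\leq\tau}T_j+\sum_{\tau<p_j<2\tau}(p_j-a_j)\phi_j.
\]
Thus $H(k)=\int\EE\sigma_j(S_k+\xi+z+z_k)\,d\mu_1$ for a family $\mu_1$ of order one that does not depend on $k$. By Lemma \ref{lem:rec}, every translate of $\mu_1$ has size $O(\tau^2)$. Part (b) follows by summing \eqref{eq:first}, once we show that
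\begin{equation}\label{eq:goal}
|H(k+1)-H(k)|\lesssim\tau^4.
\end{equation}

\emph{Step 4: the second difference.} Take the second case, with $\mu$ the translate of $\mu_1$ by $z_k$. Here $\cH=\{l:p_l>8\tau\}$.

The effect on $H$ of adding one observation is given by \eqref{eq:step}. Its error term contributes $O(\tau^4)$. By Lemma \ref{lem:rec}(i), so do the terms with $l\notin\cH$, and replacing $1-p_j$ by $1$ costs $O(\tau\alpha\epsilon_1)=O(\tau^4)$. Since $|F(B_l\setminus B_j)-p_l|\leq2\tau$, \eqref{eq:sums} and \eqref{eq:cancel} show that the total effect is
\begin{equation}\label{eq:point}
-\int\sum_{l\in\cH}p_l\phi_l\,d\mu+O(\tau^4).
\end{equation}

To find the effect of then subtracting $a$, write $a=(a-a_j\mathbf e_1)+a_j\mathbf e_1$. The first vector vanishes at $j$, so the effect is
\begin{equation}\label{eq:drift}
\int\sum_{l\ \rm soft}(a_l-a_j)\bar\phi_l\,d\mu-\int a_j\int_0^1\frac d{dh}\EE\sigma_j(Q+Y-ta+h\mathbf e_1)\Big|_{h=0}dt\,d\mu.
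\end{equation}
For $l\in\cH$ we have $a_l=p_l$. By \eqref{eq:sums} and \eqref{eq:cancel}, these terms cancel \eqref{eq:point} up to $O(\tau^4)$.

For $l\notin\cH$, we use $(a_l-a_j)_+\leq2F(B_l\setminus B_j)$ and $(a_j-a_l)_+\leq2F(B_j\setminus B_l)$. The first part contributes $O(\tau^4)$ by Lemma \ref{lem:rec}(ii). The second occurs only if $p_j>\tau$. The pair in $\mu$ is then $(\{j\},z_k)$, with weight $p_j-a_j\leq\tau\leq2p_l$. Applying operation (ii) to $(\emptyset,z_k)$, first with $l$ and then with $j$, bounds this part by $O(\epsilon_{8\tau}^2)=O(\tau^4)$.

The last integral in \eqref{eq:drift} also involves only $\tau<p_j<2\tau$. Apply \eqref{eq:C} in the first case, with sample size $k+1$ and $z=z_k-ta$. For each $t$, the contribution is at most
\[
C\tau\sum_{\tau<p_j<2\tau}\big(W_j^-+\tau W_j^++R_j+\tau^2\phi_j\big).
\]
By \eqref{eq:sums}, the last three terms in the sum total $O(\tau^3)$. In $\sum_jW_j^-$, the indices with $p_m\leq8\tau$ contribute $O(\epsilon_{8\tau}^2/\tau)=O(\tau^3)$, on adding $m$ and then $j$ by operation (ii). For $p_m>8\tau$, use $F(B_j\setminus B_m)\leq p_j$, add $j$ first, and then add $m$ by dyadic ranges. This gives $O(\epsilon_\tau\sum_P\epsilon_P/P)=O(\tau^3)$. Hence \eqref{eq:goal} holds.
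\end{proof}

\section{Statement and Proof of Lemma \ref{lem:drift}}

\begin{lemma}\label{lem:drift}
Let $Z$ be a real infinitely divisible random variable.
\begin{itemize}
\item[(a)] If $\eta=\PP(Z\notin\ZZ)\leq1/4$, then $Z$ is a constant $\beta$ plus a compound Poisson variable whose finite L\'evy measure $\nu$ satisfies $\nu(\RR\setminus\ZZ)\leq4\eta$.
\item[(b)] There is a universal $\eta_0\in(0,1/10)$ such that $\beta=0$ whenever $Z$ is within $\eta_0$ of Poisson$(1)$ in total variation.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
For every integer $k$, $|\EE e^{2\pi ikZ}|\geq1-2\eta$. If $v$ is the Gaussian variance of $Z$, the L\'evy--Khintchine formula gives
\[
2\pi^2k^2v+\int(1-\cos2\pi kx)\,\nu(dx)\leq-\log(1-2\eta)\leq4\eta.
\]
Thus $v=0$. For $x\notin\ZZ$, the averages of $1-\cos2\pi kx$ over $1\leq k\leq K$ tend to $1$. Fatou's lemma gives $\nu(\RR\setminus\ZZ)\leq4\eta$. A L\'evy measure is finite on $\ZZ\setminus\{0\}$, so (a) follows.

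In (b), with probability at least $1-5\eta_0>0$, the variable $Z$ and all its jumps are integers. Hence $\beta\in\ZZ$. The characteristic function of $Z$ is within $2\eta_0$ of $\exp(e^{i\omega}-1)$, whose modulus is at least $e^{-2}$. For small $\eta_0$, their continuous logarithms therefore differ by $O(\eta_0)$ at every $\omega$. At $\omega=2\pi$ this reads
\[
2\pi i\beta+\int(e^{2\pi ix}-1)\,\nu(dx)=O(\eta_0).
\]
The integral is $O(\eta_0)$ by (a). So the integer $\beta$ vanishes when $\eta_0$ is small.
\end{proof}

\end{document}
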